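\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb, amsfonts, amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{\LARGE \bf
A Parameter Counting Proof of the Vertex Separator Characterization of Perfect Attackability
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns linear Distributed Control Systems with scalar agents, self loops and dedicated sensors, in which up to $p$ agents and sensors may be corrupted. Weerakkody, Liu, Son and Sinopoli showed that such a system is structurally left invertible for every attack if and only if no agent can be separated from the detector by fewer than $p$ vertices. Their proof rests on the linking theorem for structured systems and on Menger's theorem. We give a short proof from the definitions that needs neither. A perfect attack forces a constant matrix to have a null vector, and under the separator condition there are too few parameters for this to happen on a set of positive measure. The argument uses no disjoint paths, matchings, determinants or transfer functions. The criterion for attacks on agents alone and the sizes of the sparsest secure networks are recovered as consequences.
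\end{abstract}

\section{Introduction}
In a Distributed Control System (DCS), agents update their states from those of their neighbors, while a detector sees only a few measurements. Corrupted agents and sensors may therefore be able to move the state and leave every measurement unchanged. Such an attack is called perfect. A designer would like to tell from the communication graph whether perfect attacks are possible.

Graph conditions of this kind have been studied extensively. For instance, \cite{SH} and \cite{PBB} relate the number of misbehaving agents that a linear iteration tolerates to the connectivity of the network. In \cite{PDB}, structural left invertibility is shown to be equivalent to the existence of vertex disjoint paths from all attack inputs to the outputs. This \emph{linking theorem} goes back to the formula of \cite{vdW} for the generic rank of a transfer matrix. Building on it, Weerakkody, Liu, Son and Sinopoli \cite[Theorem 10]{WLSS} treat all attacks on at most $p$ vertices at once. They prove that almost every choice of weights excludes perfect attacks exactly when all vertex separators between an agent and the detector have size at least $p$.

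Later, \cite{WLS} considers zero dynamics attacks, and \cite{MTJS} uses separators to bound an actuator security index. Additionally, \cite{HGB} relates generic rank, disjoint paths and separators in network identification, and \cite{Weaver} develops linear algebraic versions of Menger's theorem. For static matrices, \cite{ZZ} computes the generic cospark, a static analogue of the smallest attack size, by matching theory.

In this article we give a simpler proof of the theorem of \cite{WLSS}, in the model of that paper: scalar agents with self loops, and dedicated sensors. The original proof turns separators into disjoint paths by two applications of Menger's theorem \cite{Menger}. It then turns the paths into left invertibility by the linking theorem, which relies on a rank criterion for matrices of rational functions and a combinatorial analysis of their minors. Most of the work lies in these quoted results. Disjoint paths do not occur in the statement, however, and we avoid them altogether. Two lemmas, each proved in one paragraph, replace all of the quoted results. The first says that a perfect attack gives a null vector of a constant matrix. The second is a count: a null vector with $s$ nonzero entries offers $s-1$ parameters, but imposes at least $s$ equations on the weights.

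Several ingredients are known. Lemma \ref{static} is a case of the standard rank test on the system pencil. The statement of Lemma \ref{count} is classical, since it follows from Hall's theorem \cite{Hall} and the equality of generic rank and term rank. The closest precedent for our approach is Edmonds' linear algebraic treatment of those two facts \cite{Edmonds}. We prove the lemma by counting dimensions, a familiar way to establish genericity. The attack used for necessity, in which a separator cancels whatever reaches it, appears in \cite[Theorem 2]{MTJS}, and related attacks on cuts appear in \cite{SH,PBB}. Our contribution is the direct route from separators to left invertibility, with every step proved.

The paper is organized as follows. Section II describes the system. Section III describes the attacks and proves the two lemmas. Section IV proves the main theorem. Section V derives the minimal designs, Section VI gives an example, and Section VII concludes.

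\section{System Model}
Let $\mathcal{X}=\{x_1,\dots,x_n\}$ be the agents and $\mathcal{Y}=\{y_1,\dots,y_m\}$ the observers. They are the vertices of a directed graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$, $\mathcal{V}=\mathcal{X}\cup\mathcal{Y}$, in which every edge starts at an agent. As in \cite{WLSS}, all agents have self loops and the sensors are dedicated: each observer has one incoming edge, and these $m$ edges start at distinct agents. Those agents are called observed. For $W\subseteq\mathcal{X}$ we write
\begin{align*}
N(W)&=\{v\in\mathcal{V}:(w,v)\in\mathcal{E}\mbox{ for some }w\in W\},\\
\partial W&=N(W)\setminus W .
\end{align*}
The self loops give
\begin{equation}
|N(W)|=|W|+|\partial W|. \label{loops}
\end{equation}

Apart from additive noise, the dynamics are $x(k+1)=Ax(k)$ and $y(k)=Cx(k)$. We stack the weights into
\[
M=\begin{bmatrix}A\\ C\end{bmatrix},
\]
with rows indexed by $\mathcal{V}$ and columns by $\mathcal{X}$. The entry $M_{vw}$ is a free real parameter if $(w,v)\in\mathcal{E}$ and is zero otherwise. Such matrices are called \emph{realizations}. They form a vector space $\mathcal{M}$ of dimension $|\mathcal{E}|$.

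\section{Attack Model}
\subsection{Attack Description}
From time $0$ on, an adversary adds signals of its choice to the updates and measurements at a set $F\subseteq\mathcal{V}$. The feasible sets form one of the families
\begin{align*}
\mathcal{F}_{xy}&=\{F\subseteq\mathcal{V}:|F|\le p\},\\
\mathcal{F}_{x}&=\{F\subseteq\mathcal{X}:|F|\le p\}.
\end{align*}
From now on, $x(k)$ and $y(k)$ denote the deviations from the unattacked trajectory. The noise cancels in these deviations, so
\begin{equation}
\begin{bmatrix}x(k+1)\\ y(k)\end{bmatrix}=Mx(k)+u(k),\qquad x(0)=0, \label{dyn}
\end{equation}
where each $u(k)\in\mathbb{R}^{\mathcal{V}}$ is supported in $F$.

\begin{definition}
A \emph{perfect attack} on $F$ is an input $u\not\equiv0$ in \eqref{dyn} for which $y\equiv0$. A realization is \emph{left invertible} for $F$ if it admits no such input. The system is \emph{structurally left invertible} for $F$ if Lebesgue almost every $M\in\mathcal{M}$ is left invertible for $F$.
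\end{definition}

\begin{remark}
These notions agree with those of \cite{WLSS}. There an attack is perfect if it leaves the residue of a linear filter unchanged. The deviation of that residue is $y(k)$ plus a linear function of earlier values of $y$, so it vanishes identically exactly when $y$ does. Also, nonzero gains on the attack inputs and on the sensors only rescale individual inputs and outputs. By Fubini's theorem, it is immaterial whether these gains are free or fixed at $1$. Finally, one may restrict to the nonempty open set where $A$ is stable, since our proofs give left invertibility either for almost every realization or for none.
\end{remark}

\subsection{Conditions for Perfect Attackability}
Let $M_F$ be obtained from $M$ by deleting the rows in $F$. Its rows are the equations that the adversary cannot alter.

\begin{lemma}\label{static}
If $M_F$ is injective, then $M$ is left invertible for $F$.
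\end{lemma}
\begin{proof}
Suppose $y\equiv0$. By \eqref{dyn}, the vector $M_Fx(k)$ consists of fixed coordinates of $x(k+1)$ and zeros. Applying a left inverse of $M_F$ gives an $n\times n$ matrix $L$ with
\[
x(k)=Lx(k+1)\qquad\mbox{for all }k\ge0 .
\]
Since $x(0)=0$, this matrix maps $Z=\operatorname{span}\{x(1),x(2),\dots\}\subseteq\mathbb{R}^n$ onto itself. It is therefore injective on $Z$, so $x(k)=0$ implies $x(k+1)=0$. Hence $x\equiv0$, and \eqref{dyn} gives $u\equiv0$.
\end{proof}

For the next lemma, recall that a polynomial map $\mathbb{R}^d\to\mathbb{R}^e$ with $d<e$ has an image of measure zero. Indeed, the map is Lipschitz on each unit cube, so the image of the cube is covered by $O(\varepsilon^{-d})$ balls of volume $O(\varepsilon^{e})$.

\begin{lemma}\label{count}
If $|N(W)\setminus F|\ge|W|$ for every nonempty $W\subseteq\mathcal{X}$, then $M_F$ is injective for almost every $M\in\mathcal{M}$.
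\end{lemma}
\begin{proof}
Suppose $M_F\xi=0$, where $\xi$ has support $W\neq\emptyset$ and is scaled so that its first nonzero entry is $1$. Multiply column $w$ of $M$ by $\xi_w$ for each $w\in W$. The result lies in the subspace
\[
\mathcal{M}_W=\Big\{M'\in\mathcal{M}:\sum_{w\in W}M'_{vw}=0\mbox{ for all }v\notin F\Big\}.
\]
The equations with $v\in N(W)\setminus F$ are nontrivial and involve disjoint sets of free entries. Thus $\dim\mathcal{M}_W\le|\mathcal{E}|-|W|$. We recover $M$ from an element of $\mathcal{M}_W$ by rescaling the $|W|-1$ columns in $W$ other than the first. So $M$ lies in the image of the polynomial map
\[
\mathcal{M}_W\times\mathbb{R}^{|W|-1}\to\mathcal{M}
\]
that rescales these columns. Its domain has dimension at most $|\mathcal{E}|-1$, so its image has measure zero. As there are finitely many sets $W$, the lemma follows.
\end{proof}

\section{Vertex Separators and Structural Left Invertibility}
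We now prove the characterization of \cite{WLSS}. Form $\mathcal{G}'$ from $\mathcal{G}$ by adding a vertex $o$, which represents the detector, and an edge from each observer to $o$.

\begin{definition}
For nonadjacent vertices $a,b$ of a directed graph, a \emph{vertex separator} of $(a,b)$ is a set of vertices other than $a$ and $b$ that meets every path from $a$ to $b$.
\end{definition}

The equivalence of the first two statements below is \cite[Theorem 10]{WLSS}.

\begin{theorem}\label{main}
For the system of Section II, the following are equivalent.
\begin{enumerate}
\item The system is structurally left invertible for every $F\in\mathcal{F}_{xy}$.
\item For every agent $x_i$, every vertex separator of $(x_i,o)$ in $\mathcal{G}'$ has at least $p$ vertices.
\item $|\partial W|\ge p$ for every nonempty $W\subseteq\mathcal{X}$.
\end{enumerate}
\end{theorem}
\begin{proof}
$1\Rightarrow2$: Suppose $S$ separates $(x_i,o)$ and $|S|<p$. Let $W$ be the set of vertices reachable from $x_i$ in $\mathcal{G}'-S$, including $x_i$. It does not contain $o$, so it contains no observer, and $\partial W\subseteq S$. Given any realization, attack $F=S\cup\{x_i\}$ as follows. At $x_i$, add $1$ at time $0$ and nothing afterwards. At each $v\in S$, add $u_v(k)=-(Mx(k))_v$. If $x(k)$ is supported in $W$, then $Mx(k)$ is supported in $W\cup S$, so $Mx(k)+u(k)$ is supported in $W$. By \eqref{dyn} and induction, $y\equiv0$. Thus every realization admits a perfect attack on $F$, and $|F|\le p$.

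$2\Rightarrow3$: Choose $x_i\in W$. On any path from $x_i$ to $o$, the first vertex outside $W$ belongs to $\partial W$. Hence $\partial W$ is a vertex separator of $(x_i,o)$.

$3\Rightarrow1$: Let $|F|\le p$. By \eqref{loops}, every nonempty $W\subseteq\mathcal{X}$ satisfies
\[
|N(W)\setminus F|\ge|W|+|\partial W|-p\ge|W| .
\]
Now apply Lemmas \ref{count} and \ref{static}.
\end{proof}

The same count handles attacks on agents alone \cite[Corollary 11]{WLSS}. Form $\mathcal{G}''$ from $\mathcal{G}$ by merging all observers into one vertex $o$.

\begin{corollary}\label{agents}
The system of Section II is structurally left invertible for every $F\in\mathcal{F}_x$ if and only if, for every unobserved agent $x_i$, every vertex separator of $(x_i,o)$ in $\mathcal{G}''$ has at least $p$ vertices.
\end{corollary}
\begin{proof}
$\Rightarrow$: A separator of $(x_i,o)$ in $\mathcal{G}''$ consists of agents and is also a separator in $\mathcal{G}'$. If it has fewer than $p$ vertices, the attack above uses a set in $\mathcal{F}_x$.

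$\Leftarrow$: Let $F\in\mathcal{F}_x$ and $W\subseteq\mathcal{X}$, and let $W_0$ be the set of unobserved agents in $W$. If $W_0\ne\emptyset$, then $\partial W_0$ separates each of its agents from $o$ in $\mathcal{G}''$, so $|\partial W_0|\ge p$. In either case $N(W_0)\setminus F$ contains at least $|W_0|$ agents, by \eqref{loops}. The observers of $W\setminus W_0$ give $|W|-|W_0|$ further elements of $N(W)\setminus F$. Lemmas \ref{count} and \ref{static} again apply.
\end{proof}

\begin{remark}
The hypothesis $m\ge p$ of \cite{WLSS} is not needed in Theorem \ref{main}. It is the case $W=\mathcal{X}$ of statement 3.
\end{remark}

\section{Minimal Design of Structurally Left Invertible Systems}
For completeness we derive the design results \cite[Theorems 14 and 15]{WLSS}. The degree bounds are those of \cite{WLSS}, and the construction is a mild generalization of the ones given there. Let $\|A\|_0$ be the number of edges between agents, self loops included.

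\begin{theorem}\label{design}
Fix $1\le p\le m\le n$. Among the systems of Section II that are structurally left invertible for every feasible attack, the least value of $\|A\|_0$ is $n(p+1)-m$ for $\mathcal{F}_{xy}$, and $n+(n-m)p$ for $\mathcal{F}_x$.
\end{theorem}
\begin{proof}
We start with the lower bounds. For $\mathcal{F}_{xy}$, Theorem \ref{main} gives $|\partial\{x_i\}|\ge p$ for all $i$. Hence there are at least $n(p+1)$ edges, of which exactly $m$ end at observers. For $\mathcal{F}_x$, Corollary \ref{agents} gives $|\partial\{x_i\}|\ge p$ for the $n-m$ unobserved agents, and there are $n$ self loops.

To attain the bounds, observe the last $m$ agents. Besides the self loops, give each unobserved agent edges to any $p$ agents of larger index. Then $\|A\|_0=n+(n-m)p$. If a set $S$ of fewer than $p$ vertices is deleted, every remaining unobserved agent keeps an edge to an agent of larger index. Following such edges leads to an observed agent outside $S$. By Corollary \ref{agents}, this design is feasible for $\mathcal{F}_x$.

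For $\mathcal{F}_{xy}$, also give each observed agent edges to $p-1$ other observed agents, so that $\|A\|_0=n(p+1)-m$. As before, every agent outside $S$ reaches an observed agent $x_j$ while avoiding $S$. Pair $x_j$ and these $p-1$ neighbors with their respective observers. One of the $p$ disjoint pairs misses $S$, so the path continues to $o$. Theorem \ref{main} gives feasibility.
\end{proof}

Suppose now that $m\in\{p,\dots,n\}$ is also a design variable, and that the cost is $K_1\|A\|_0+K_2m$ with $K_1,K_2>0$. By Theorem \ref{design} the optimal cost is affine in $m$, with slope $K_2-K_1$ for $\mathcal{F}_{xy}$ and $K_2-pK_1$ for $\mathcal{F}_x$. Thus $m=p$ is optimal if the slope is positive, and $m=n$ is optimal otherwise.

\section{Example: Secure Platooning}
In the platoon of \cite{WLSS}, the last $m\ge p$ vehicles are observed, and each unobserved vehicle $x_i$ transmits to $x_{i+1},\dots,x_{i+p}$. This is an instance of the construction in Theorem \ref{design}, so it is a minimal design for $\mathcal{F}_x$.

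To illustrate the count, take $n=4$, $m=p=2$, unit sensor gains and $F=\{x_1,x_4\}$. The rows that remain are $x_2,x_3,y_1,y_2$, and
\[
M_F=\begin{bmatrix}
a_{21}&a_{22}&0&0\\
a_{31}&a_{32}&a_{33}&0\\
0&0&1&0\\
0&0&0&1
\end{bmatrix}.
\]
A null vector must be supported in $\{x_1,x_2\}$. If its support is a single agent, two weights vanish. Otherwise it is a multiple of $(1,1/t,0,0)^T$ for some $t\neq0$, and
\[
\begin{bmatrix}a_{21}&a_{22}\\ a_{31}&a_{32}\end{bmatrix}
=\begin{bmatrix}\alpha&-\alpha\\ \beta&-\beta\end{bmatrix}
\begin{bmatrix}1&0\\0&t\end{bmatrix}.
\]
Here three parameters $\alpha,\beta,t$ describe four weights. Both cases have measure zero, and for all other weights Lemma \ref{static} excludes a perfect attack on $F$.

\section{Conclusion}
We proved the vertex separator criterion of \cite{WLSS} directly from the state equations. A small separator yields an explicit perfect attack on every realization. If there is no small separator, a parameter count shows that the unattacked rows of the weight matrix almost always have full column rank, which excludes perfect attacks. The criterion and its design consequences therefore require neither Menger's theorem nor the linking theorem.

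\end{document}
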